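# Edge Selection in Bilinear Networks Beyond Supermodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Oliveira, Siami and Sontag proved that the squared $\mathcal H_2$-norm of a bilinear network is monotone and supermodular in the set of attacked edges, provided it is finite for every attack. We strengthen this theorem to an exact description of the set functions that arise from mean-square stable bilinear systems with general coupling matrices. We then treat edge protection, assuming that the drift is Hurwitz but not that the unprotected network is stable. Our randomized polynomial-time algorithm comes within a factor $1+\varepsilon$ of any stabilizing choice of $\ell$ edges while protecting $\ell(\ln(K/\varepsilon)+O(\ln\ln 3K))$ edges. Here $K$ is the total noise amplification that this choice leaves. For general couplings the coefficient of $\ln K$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When each disturbance acts on one edge, $O(\ell\ln(2\kappa/\varepsilon))$ edges suffice, where $\kappa$ is the worst-case amplification that the choice leaves. This bound does not otherwise depend on the size of the network.

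## I. Introduction

An adversary who tampers with the links of a network can do more harm than one who only injects signals at its nodes. A disturbed link multiplies the state, so several disturbed links may reinforce one another and destroy stability. A designer who can harden only a few links needs to know how these effects combine.

For linear networks, such selection problems are often approached through submodularity of Gramian-based measures [2], although the property fails for some natural ones [3]. Zhao and Cortés [4] found an increasing-returns property for actuator selection in discrete-time bilinear networks. The work closest to ours is that of de Oliveira, Siami and Sontag [1]. Let $\rho(S)$ be the squared $\mathcal H_2$-norm when a subset $S$ of the vulnerable edges $\mathcal E$ is attacked. Their main theorem says that $\rho$ is monotone and supermodular if it is finite for all $S$.

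Supermodularity gives a guarantee for greedy protection [5], [6]. If the best $\ell$ edges achieve cost $\rho^*$, then

$$\big\lceil \ell\ln\big(\rho(\mathcal E)/(\varepsilon\rho^*)\big)\big\rceil \tag{1}$$

greedy choices achieve cost $(1+\varepsilon)\rho^*$. To our knowledge this is the best available guarantee of its kind. Like the curvature bounds of [7], it depends on the *unprotected* network. It can be arbitrarily weak, and it says nothing when $\rho(\mathcal E)=\infty$. For the related problem of lowering the spectral radius of an undirected graph on $n$ nodes, Saha et al. [8] exceed the optimal budget by a factor $O(\log n)$, with a fixed slack in the radius.

We obtain three results for networks with Hurwitz drift.

1. Theorem 1 writes $\rho$ as a sum of nonnegative weights of ordered edge lists, and bounds the weight of all extensions of a list. For stable systems with general couplings, these two properties characterize $\rho$. The theorem of [1] becomes the first two of a family of inequalities, and it gains a sharp reverse inequality.
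2. Theorem 3 replaces $\rho(\mathcal E)/\rho^*$ in (1) by a quantity that depends only on the *protected* network we compete with, which must be stable. For disturbances of single edges, the budget factor is constant when that network has bounded amplification and $\varepsilon$ is fixed. Greedy selection has no such guarantee (Section V).
3. Theorem 4 shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the leading term of our bound is optimal for general couplings, and that some extra budget is needed even for single edges.

The nonnegative expansion follows easily from the Volterra series, and for elementary couplings it appears in an early version of [1]. The extension bound, its converse and their use are new. Our algorithms follow the sample-and-reweight scheme of Clarkson [9] and Brönnimann and Goodrich [10], with an extension bound in the role of their $\varepsilon$-nets. The final greedy phase is taken from [6].

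Section II fixes the model and Section III states the main theorem. Section IV treats edge protection, Section V gives an example, and Section VI concludes. Theorems 1 and 3 are proved in the Appendix.

## II. Preliminary Definitions

### A. Notations and Assumptions

For symmetric matrices, $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $\preceq$ is the semidefinite order. A star on a linear map denotes its adjoint. We write $E_{ij}=e_ie_j^\top$.

The vulnerable edges form the set $\mathcal E=\{1,\dots,m\}$. A *word* is a finite sequence of edges, and a *list* is a word without repetitions. Either may be empty. When a word is used as a set, it stands for its set of distinct edges. We write $\sigma\sqsupseteq\tau$ if $\sigma$ begins with $\tau$, equality included. The list $\operatorname{ord}(w)$ records the edges of a word $w$ in order of first appearance.

In statements about algorithms the data are rational, and a draw from an explicit rational distribution is an allowed step.

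### B. Bilinear Dynamical Networks

When $S\subseteq\mathcal E$ is attacked, the state $x\in\mathbb R^n$ obeys

$$\dot x=\Big(N_0+\sum_{k\in S}\eta_k(t)N_k\Big)x+Bv(t).$$

Throughout, $N_0$ is Hurwitz and $B\ne0$. The coupling matrices $N_k$ are arbitrary unless we say otherwise. In a *single-edge network*, each $N_k$ is a multiple of some $E_{ij}$ or $E_{ij}+E_{ji}$. This covers the directed and undirected networks of [1]. Put $d=\max(1,\max_k\operatorname{rank}N_k)$, so that $d\le2$ for single-edge networks.

### C. The Volterra Series and Amplification

Define

$$\mathcal L(X)=\int_0^\infty e^{N_0t}Xe^{N_0^\top t}dt,\qquad \mathcal T_k(X)=N_k\mathcal L(X)N_k^\top,\qquad \mathcal T_S=\sum_{k\in S}\mathcal T_k,$$

and let $Q_0=\mathcal L^*(I)\succ0$. These maps and their adjoints preserve $\preceq$. Given a source covariance $W\succeq0$, set

$$X_\emptyset=W,\qquad X_{wk}=\mathcal T_kX_w,\qquad a_w=\langle Q_0,X_w\rangle\ge0,$$

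$$\rho_W(S)=\sum_{\text{words }w\subseteq S}a_w\in[0,\infty]. \tag{2}$$

For $W=BB^\top$ this is the trace of the Volterra series of the reachability Gramian, which is the squared $\mathcal H_2$-norm $\rho(S)$ [1], [11]. Put $\rho_0=\rho(\emptyset)>0$.

**Definition 1.** A set $S$ is *stable* if $Q(S)=\sum_{j\ge0}(\mathcal T_S^*)^jQ_0$ converges. Its *worst-case* and *total amplification* are

$$\kappa(S)=\lambda_{\max}\big(Q_0^{-1}Q(S)\big),\qquad K(S)=\operatorname{tr}\big(Q_0^{-1}Q(S)\big).$$

Both are infinite if $S$ is not stable.

Since $Q_0\succ0$, stability means that $\mathcal T_S$ has spectral radius below one. This is mean-square stability under white noise [12], which is Assumption 2 of [1]. Subsets of stable sets are stable, and $Q(S)$ increases with $S$.

For stable $S$ we have $\rho_W(S)=\langle Q(S),W\rangle$. Thus $\kappa(S)$ is the largest factor by which the attack multiplies the squared norm, over all input matrices. Also $1\le\kappa\le K\le n\kappa$.

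Iterating the hypothesis gives two comparison rules, for $c>0$:

- **(C1)** If $Y\succeq0$ and $Y\succeq cQ_0+\mathcal T_S^*Y$, then $S$ is stable and $cQ(S)\preceq Y$.
- **(C2)** If $S$ is stable and $Y\preceq cQ_0+\mathcal T_S^*Y$, then $Y\preceq cQ(S)$.

In particular, $S$ is stable exactly when $Y=Q_0+\mathcal T_S^*Y$ has a unique solution and that solution is positive semidefinite. So stability can be tested, and $Q(S)$ computed, in polynomial time.

## III. The $\mathcal H_2$-Based Measure and Its Exact Structure

For a list $\sigma$, define

$$\mu(\sigma)=\sum_{w:\ \operatorname{ord}(w)=\sigma}a_w\in[0,\infty].$$

These weights depend on $W$ but not on the attack.

**Theorem 1.** *For every network and every $W\succeq0$:*

*(a) $\rho_W(S)=\sum_{\sigma\subseteq S}\mu(\sigma)$ for every $S$, stable or not.*

*(b) If $S$ is stable and $\tau\subseteq S$ is a list, then*

$$\sum_{\sigma\subseteq S,\ \sigma\sqsupseteq\tau}\mu(\sigma)\le\kappa(S)\,\mu(\tau). \tag{3}$$

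*Conversely:*

*(c) Let $\mu$ be any finite nonnegative function on lists such that $\mu(\emptyset)>0$ and $\sum_{\sigma\sqsupseteq\tau}\mu(\sigma)\le\bar\kappa\,\mu(\tau)$ for all $\tau$, where $\bar\kappa<\infty$. Then some network with general coupling matrices has $\kappa(\mathcal E)\le\bar\kappa$ and $\rho(S)=\sum_{\sigma\subseteq S}\mu(\sigma)$ for all $S$.*

Thus (a) and (b) describe exactly the $\mathcal H_2$ set functions with a prescribed bound on the amplification.

**Corollary 2.**

*(a) If $U,T$ are disjoint and $\rho(U\cup T)<\infty$, then*

$$\sum_{R\subseteq T}(-1)^{|T\setminus R|}\rho(U\cup R)\ge0. \tag{4}$$

*(b) Suppose $\sum_Sc_S\rho(S)\ge0$ holds for all single-edge networks with $\mathcal E$ stable. Then this inequality is a nonnegative combination of the inequalities (4).*

*(c) Let $U\subseteq S$ with $S$ stable, and put $\Delta=\sum_{k\in S\setminus U}\big(\rho(U\cup\{k\})-\rho(U)\big)$. Then*

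$$\Delta\le\rho(S)-\rho(U)\le\kappa(S)\,\Delta. \tag{5}$$

The cases $|T|=1$ and $|T|=2$ of (4) are the main theorem of [1].

*Proof.* (a) By Theorem 1(a) and inclusion–exclusion, the sum equals $\sum_{T\subseteq\sigma\subseteq U\cup T}\mu(\sigma)$.

(b) Let $\bar\mu(T)$ be the left side of (4) for $U=\emptyset$. Then $\sum_Sc_S\rho(S)=\sum_T\hat c_T\bar\mu(T)$, where $\hat c_T=\sum_{S\supseteq T}c_S$.

Fix $T$ and take $N_0=-aI$. Place the edges of $T$, with unit couplings, along a directed path that starts at the only disturbed node. Place the other edges on disjoint pairs of further nodes. Then $\mathcal T_{\mathcal E}$ is nilpotent. The function $\bar\mu$ equals $(2a)^{-j-1}$ on the set of the first $j$ path edges, for $0\le j\le|T|$, and vanishes elsewhere. Letting $a\downarrow0$ gives $\hat c_T\ge0$.

(c) The middle term is the weight of the lists in $S$ that contain an edge outside $U$. Those containing exactly one such edge have weight $\Delta$, which gives the lower bound. Every list of the first kind begins with one of the second kind, so (3) gives the upper bound. ∎

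The factor in (5) is sharp for general couplings. Take $n=1$, $N_0=-\frac12$, $B=1$ and $N_k^2=\gamma/m$ with $0<\gamma<1$. Then $\rho(S)=(1-\gamma|S|/m)^{-1}$. For $U=\emptyset$ and $S=\mathcal E$, the ratio $(\rho(S)-\rho(U))/\Delta$ tends to $1/(1-\gamma)=\kappa(\mathcal E)$ as $m\to\infty$.

## IV. Near-Optimal Strategy

### A. Edge Protection Problem Formulation

The designer protects a set $D$ and pays $\rho(\mathcal E\setminus D)$. We compare a designer who has budget $L\le m$ with every sufficiently small protection set $F$.

**Theorem 3.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm that, given a network and $L$, returns $D$ with $|D|\le L$ and the following property, with probability at least $1-2^{-m}$.*

*Let $F$ be any set of $\ell\ge1$ edges with $\mathcal E\setminus F$ stable. Put $K=K(\mathcal E\setminus F)$ and $\kappa=\kappa(\mathcal E\setminus F)$, and let $0<\varepsilon\le1$. Suppose that either*

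$$\text{(i)}\quad L\ge\ell\big(\ln(K/\varepsilon)+2\ln(5+\ln K)+8\big),$$

*or*

$$\text{(ii)}\quad L\ge C\ell\ln(2d\kappa/\varepsilon).$$

*Then $\mathcal E\setminus D$ is stable and $\rho(\mathcal E\setminus D)\le(1+\varepsilon)\,\rho(\mathcal E\setminus F)$.*

The algorithm is not told $\ell$, $K$, $\kappa$ or $\varepsilon$. When $\rho(\mathcal E)/\rho^*$ is small, (1) can be the better bound, and one may run both methods.

### B. Greedy Selection, Sampling and Reweighting

We use three standard tools. A *greedy step* removes from the attacked set an edge that lowers $\rho$ the most.

**Lemma 1** ([5], [6])**.** *Let $A$ be stable and let $A_j$ result from $j$ greedy steps. If $|F|\le\ell$ and $\ell\ge1$, then $\rho(A_j)\le\rho(A\setminus F)+e^{-j/\ell}\rho(A)$.*

*Proof.* Monotonicity and supermodularity give

$$\rho(A_j)-\rho(A\setminus F)\le\rho(A_j)-\rho(A_j\setminus F)\le\ell\big(\rho(A_j)-\rho(A_{j+1})\big).$$

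Rearrange and iterate. ∎

For a positive probability vector $p$ on $A\subseteq\mathcal E$, write $p(U)=\sum_{k\in U}p_k$.

**Lemma 2.** *For any integer $r\ge1$ one can draw $D\subseteq A$ such that $|D|\le r$, every $k\in A\setminus D$ has $p_k<1/r$, and $\Pr[D\cap U=\emptyset]\le e^{-rp(U)}$ for every $U\subseteq A$.*

*Proof.* Put $H=\{k:p_k\ge1/r\}$ into $D$. We have $|H|\le rp(H)$. If $H\ne A$, add $r-|H|$ independent draws from $p$ conditioned on $A\setminus H$. A set $U$ disjoint from $H$ is then missed with probability at most

$$\exp\Big(-p(U)\,\frac{r-|H|}{1-p(H)}\Big)\le e^{-rp(U)}.\qquad ∎$$

Call such a $D$ an *$r$-sample*. For $\theta>0$, the *$\theta$-truncation* of a word is its shortest prefix $u$ with $p(u)\ge\theta$, or the whole word if there is no such prefix. Repeated edges count once in $p(u)$. If the word avoids an $r$-sample, its truncation satisfies

$$p(u)<\theta+1/r. \tag{6}$$

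To *reweight $U$ by $\beta>0$* is to multiply $p_k$ by $1+\beta$ for each $k\in U$ and then normalize.

**Lemma 3** (see [13])**.** *Start from the uniform vector on $A$ and reweight $U_1,\dots,U_T$ in turn. Let $p^i$ be the vector before step $i$. If $|F|\le\ell$, then*

$$\sum_{i=1}^T\Big(|U_i\cap F|\ln(1+\beta)-\beta\ell\,p^i(U_i)\Big)\le\ell\ln m.$$

*Proof.* The final value of $p_k$ is at most one. Hence $\ln(1+\beta)\,|\{i:k\in U_i\}|\le\ln m+\beta\sum_ip^i(U_i)$. Sum over $k\in F$. ∎

### C. Reweighted Edge Selection

By Lemma 3, we cannot keep finding sets of small weight that meet $F$. We extract such a set from any sample that fails to protect the network.

Fix integers $\ell\ge1$ and $\alpha\ge4$, and numbers $0<\eta\le M$. Put

$$W=BB^\top+\eta Q_0^{-1},\qquad f(S)=\rho_W(S)=\rho(S)+\eta K(S).$$

A subscript $t\in(0,1]$ refers to the network with couplings $\sqrt t\,N_k$. In that network $a_w$ is multiplied by $t^{|w|}$, where $|w|$ is the length of $w$.

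> **Algorithm 1.** Put $r=\alpha\ell$ and $\theta=(\alpha-3)/r$. Start with $p$ uniform on $\mathcal E$, and repeat:
>
> 1. Draw an $r$-sample $D$ and put $S=\mathcal E\setminus D$. If $f(S)\le M$, return $S$.
> 2. Find $t\in(0,1]$ with $M<f_t(S)<\infty$.
> 3. Draw a list $\sigma\subseteq S$ with probability $\mu_t(\sigma)/f_t(S)$.
> 4. Reweight the $\theta$-truncation of $\sigma$ by $1/\alpha$.

Followed by greedy steps, this gives part (i) of Theorem 3.

### D. Edge Selection for Couplings of Low Rank

Always $K\ge n$, so part (i) pays at least $\ln n$. To avoid this we ask less of a sample: it only has to reduce the number of edges of $F$ that are still needed. The sampled network may then be unstable, so we replace $Q(S)$ by a capped, finite-horizon version.

Let the columns of $V_k$ be a basis of the range of $N_k$. Put $W_k=V_k(V_k^\top Q_0V_k)^{-1}V_k^\top$, with $W_k=0$ if $N_k=0$. For $Y\succeq0$ we have $V_k^\top YV_k\preceq\langle Y,W_k\rangle V_k^\top Q_0V_k$, because the trace bounds the largest eigenvalue. Hence

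$$\langle Q_0,W_k\rangle\le d,\qquad \mathcal T_k^*Y\preceq\langle Y,W_k\rangle\,\mathcal T_k^*Q_0. \tag{7}$$

Given integers $\ell\ge1$ and $h\ge\max(16,d)$, set

$$\lambda=h^8,\quad q=2\lambda,\quad M=q\lambda,\quad r=4\ell\lceil\log_2M\rceil,\quad\theta=\frac1{4\ell},\quad R=mh^2.$$

The cap is the parallel sum [14] $\phi(Z)=\big(Z^{-1}+(MQ_0)^{-1}\big)^{-1}$, defined for $Z\succ0$. It is monotone, and it is bounded above by both $Z$ and $MQ_0$. For a set $S$, put $G_0=0$. For $1\le i\le q$, define $Z_i$ and choose $G_i$ so that

$$Z_i=Q_0+\mathcal T_S^*G_{i-1},\qquad(1-1/q)\,\phi(Z_i)\preceq G_i\preceq\phi(Z_i). \tag{8}$$

Since $Q_0/2\preceq\phi(Z_i)\preceq MQ_0$, the slack lets us round $G_i$ to polynomially many bits.

> **Algorithm 2.** The input is $A\subseteq\mathcal E$. If $A$ is empty, return it. Start with $p$ uniform on $A$, and repeat:
>
> 1. Draw an $r$-sample $D$, put $S=A\setminus D$, and compute (8). Let $J=\{k\in S:\langle G_q,W_k\rangle>h^5\}$.
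> 2. If $p(J)\le h^{-2}$, call the round *quiet*. Record $S$ and reweight $J$ by $1$.
> 3. Otherwise take $W=\sum_{k\in A}p_kW_k$ and grow a word from the empty word. At a word $u$, with $i=q-|u|$, stop with probability $\langle Q_0,X_u\rangle/\langle Z_i,X_u\rangle$, and append $k\in S$ with probability $\langle G_{i-1},X_{uk}\rangle/\langle Z_i,X_u\rangle$. Reweight the $\theta$-truncation of the result by $1$.
>
> After $R$ quiet rounds, return one of the $R$ records, chosen uniformly. Give up if this takes more than $28R\ell$ rounds.

The probabilities in step 3 sum to one by (8). The word has length below $q$ because $G_0=0$. Part (ii) of Theorem 3 applies Algorithm 2 several times, with decreasing $\ell$.

### E. A Lower Bound for the Budget

Say that an algorithm has *overhead* $\omega$ if the following holds whenever $\mathcal E\setminus F$ is stable and $L\ge\omega|F|$: with probability at least $\frac12$, it returns $D$ with $|D|\le L$ and $\rho(\mathcal E\setminus D)\le2\rho(\mathcal E\setminus F)$.

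**Theorem 4.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) For general couplings and any fixed $\delta\in(0,1)$, no randomized polynomial-time algorithm has overhead $(1-\delta)\ln K(\mathcal E\setminus F)$. This holds even if all matrices are diagonal and $\mathcal E$ is stable.*

*(b) There is $\delta_0>0$ such that no such algorithm has overhead $1+\delta_0$ on single-edge networks. This holds even if only sets $F$ with $\kappa(\mathcal E\setminus F)\le8$ are considered.*

*Proof.* (a) For every $\delta>0$, it is NP-hard to approximate set cover within $(1-\delta)\ln s$, where $s$ is the size of the instance [15, Cor. 1.5], [16]. In that reduction the number of sets can be made an arbitrarily small power of the number of elements. We may therefore take $s$ to be the number of element–set incidences.

Let the sets $C_1,\dots,C_m$ cover $\{1,\dots,n\}$, and let element $i$ lie in $c_i$ of them. Put $\xi=1/(3n)$ and

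$$B=I,\qquad N_0=-\tfrac12\operatorname{diag}(c_i+\xi),\qquad N_k=\sum_{i\in C_k}E_{ii}.$$

If $i$ lies in $b_i$ of the sets indexed by $D$, a geometric series gives $Q(\mathcal E\setminus D)=\operatorname{diag}(1/(b_i+\xi))$. In particular, $\mathcal E$ is stable. A cover has cost at most $n$, and

$$K=\sum_i\frac{c_i+\xi}{b_i+\xi}\le\sum_ic_i=s.$$

Every other set has cost at least $3n$. Let $\ell$ be the size of a smallest cover. Running the algorithm for all $L$ finds a cover of size at most $\lceil(1-\delta)\ell\ln s\rceil$. For large $s$ this is at most $(1-\delta/2)\ell\ln s$, a contradiction.

(b) Given a digraph on $\mathcal E$, create nodes $k^-$ and $k^+$ for each $k$. Put

$$B=I,\qquad N_k=E_{k^+k^-},\qquad N_0=-\tfrac12I+\sum_{\text{arcs }(k,j)}E_{j^-k^+}.$$

The last sum has square zero. Every $\mathcal T_j(X)$ is a multiple of $E_{j^+j^+}$, and the multiple is positive for $X=I$. For $X=E_{k^+k^+}$, it is $\int_0^\infty t^2e^{-t}dt=2$ if $(k,j)$ is an arc and zero otherwise. Hence $\rho(S)=\infty$ if $S$ contains a directed cycle, and $S$ is stable otherwise.

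Now orient each edge of a cubic graph in both directions. The protection sets of finite cost are exactly the vertex covers. If $S$ is the complement of a vertex cover, then $\mathcal T_S^2=0$. Since $(Q_0)_{k^+k^+}=\int_0^\infty(1+3t^2)e^{-t}dt=7$,

$$Q(S)=Q_0+7\mathcal L^*\Big(\sum_{k\in S}E_{k^-k^-}\Big)\preceq8Q_0.$$

Vertex cover in cubic graphs is NP-hard to approximate within some constant greater than one [17]. Trying all $L$ proves the claim. ∎

*Remark.* For an arbitrary digraph, the protection sets of finite cost in (b) are its feedback vertex sets. A recent preprint [18] states that this problem is NP-hard to approximate within any constant. Given that result, and if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, some dependence on $\kappa$ in Theorem 3(ii) is necessary even for $d=1$.

## V. An Example

Greedy selection itself, and not only the bound (1), can fail under the hypothesis of [1]. Take nodes $1,\dots,s,a,b,c$ and $N_0=-\frac12I$, with unit additive disturbances at $1,\dots,s$. The vulnerable edges are

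$$N_i=2^{-i}E_{ci}\quad(1\le i\le s),\qquad N_a=gE_{ac},\qquad N_b=gE_{bc}.$$

This single-edge network is a directed tree, so every attack is stable. By (2),

$$\rho(S)=s+\big(1+g^2|S\cap\{a,b\}|\big)\sum_{i\in S\cap\{1,\dots,s\}}4^{-i}.$$

Protecting $F=\{a,b\}$ gives cost below $s+\frac13$, with $\kappa=\frac54$.

Suppose edges $1,\dots,j-1$ are protected. Protecting $j$ saves $(1+2g^2)4^{-j}$, while protecting $a$ or $b$ saves less than $\frac43g^24^{-j}$. Greedy protection therefore chooses $1,2,3,\dots$ in order. The variant that grows the attacked set by the least increase takes $a,b,s,s-1,\dots$, and so protects the same edges.

Even with budget $s-1$, both variants have cost above $2g^24^{-s}$, which is unbounded in $g$. Theorem 3(ii) comes within a factor $1+\varepsilon$ of $F$ with $O(\ln(2/\varepsilon))$ edges, for all $s$ and $g$.

## VI. Conclusions and Future Works

Supermodularity of the squared bilinear $\mathcal H_2$-norm is one consequence of a nonnegative expansion over edge lists. A bound on the extensions of each list completes the description, and it leads to protection guarantees that do not depend on the severity of the unprotected attack.

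These results are theoretical. The running times are polynomial but of high degree, especially for Algorithm 2, and we report no simulations. Our sharp lower bound uses disturbances that act on several edges at once. For single-edge networks, we do not know whether the order $\ln\kappa$ is optimal.

## Appendix

### Proof of Theorem 1

We first compute the total weight of the extensions of a list.

**Lemma 4.** *Let $S$ be stable. For lists in $S$, define $Y_\emptyset=W$ and $Y_{\tau k}=\mathcal T_k(\mathrm{id}-\mathcal T_\tau)^{-1}Y_\tau$. Then $Y_\tau\succeq0$, and*

$$\sum_{\sigma\subseteq S,\ \sigma\sqsupseteq\tau}\mu(\sigma)=\langle Q(S),Y_\tau\rangle,\qquad\mu(\tau)=\langle Q(\tau),Y_\tau\rangle. \tag{9}$$

*Proof.* Call a word $u$ *minimal for $\tau$* if $\operatorname{ord}(u)=\tau$ and no shorter prefix of $u$ has this property. A word that is minimal for $\tau k$ factors uniquely as $uvk$, with $u$ minimal for $\tau$ and $v$ any word in $\tau$. By induction, $Y_\tau$ is the sum of $X_u$ over the words minimal for $\tau$.

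A word $w\subseteq S$ with $\operatorname{ord}(w)\sqsupseteq\tau$ factors uniquely as $uv$, with $u$ minimal for $\tau$ and $v$ any word in $S$. Since $\sum_{v\subseteq S}a_{uv}=\langle Q(S),X_u\rangle$, the first identity follows. The second is the case $S=\tau$. ∎

*Proof of Theorem 1.* Part (a) regroups the nonnegative series (2). Part (b) follows from (9), because $Q(S)\preceq\kappa(S)Q_0\preceq\kappa(S)Q(\tau)$.

For (c), take one node for each list with $\mu(\tau)>0$. By hypothesis, these lists are closed under taking prefixes. Put

$$N_0=-\tfrac12I,\qquad B=\sqrt{\mu(\emptyset)}\,e_\emptyset,\qquad N_k=\sum_{\tau:\ \tau k\text{ is a node}}\sqrt{\frac{\mu(\tau k)}{\mu(\tau)}}\;e_{\tau k}e_\tau^\top.$$

Then $\mathcal L=\mathrm{id}$, $Q_0=I$, and $\mathcal T_{\mathcal E}$ is nilpotent. If $Y$ is diagonal, so is $\mathcal T_k^*Y$. Its entry at $\tau$ is $Y_{\tau k,\tau k}\,\mu(\tau k)/\mu(\tau)$, or zero if $\tau k$ is not a node.

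Therefore $Q(S)$ is diagonal. Its entry at $\tau$ is $\mu(\tau)^{-1}$ times the total weight of the lists that extend $\tau$ by zero or more edges of $S$. Taking $S=\mathcal E$ gives $\kappa(\mathcal E)\le\bar\kappa$. Taking $\tau=\emptyset$ gives the formula for $\rho(S)$. ∎

### Proof of Theorem 3

We need three lemmas. The first concerns Algorithm 1 and the other two concern Algorithm 2.

**Lemma 5.** *Each round of Algorithm 1 takes polynomial time. Suppose that $|F|\le\ell$ and that $f^*=f(\mathcal E\setminus F)$ satisfies*

$$\alpha f^*\le\min\big(M,\ \eta e^{\alpha-3}\big). \tag{10}$$

*Then the expected number of rounds is at most $2\alpha^2(1+\ell\ln m)$.*

*Proof.* We use throughout that $\mu_t\le\mu$ and $f_t(S)\ge\eta\kappa_t(S)$.

*Running time.* In step 2, take $t=1$ if $S$ is stable. Otherwise let $t_c\le1$ be the reciprocal of the spectral radius of $\mathcal T_S$. Then $f_t(S)$ is finite exactly for $t<t_c$. If $f_t(S)\le M$, then $Q=Q_t(S)$ satisfies $Q\preceq(M/\eta)Q_0$, and so

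$$t\,\mathcal T_S^*Q=Q-Q_0\preceq(1-\eta/M)Q.$$

As $Q\succ0$, this forces $t\le(1-\eta/M)t_c$. Every $t$ strictly between $(1-\eta/M)t_c$ and $t_c$ is therefore suitable. Bisection on stability finds one in $O(1+\log(M/(\eta t_c)))$ steps, which is polynomial in the length of the data. Step 3 draws one edge at a time, with the conditional probabilities given by (9).

*Probability of missing $F$.* Condition on the earlier rounds. Call the current round a *miss* if it reaches step 4 and the truncation avoids $F$. Fix a list $\tau\subseteq\mathcal E\setminus F$.

- If $p(\tau)<\theta$, the truncation equals $\tau$ only if $\sigma=\tau$. This has probability at most $\mu(\tau)/M$.
- If $p(\tau)\ge\theta$, the sample must avoid $\tau$, which has probability at most $e^{3-\alpha}$. Given such a sample, Theorem 1(b) bounds the probability of $\sigma\sqsupseteq\tau$ by $\kappa_t(S)\mu_t(\tau)/f_t(S)\le\mu(\tau)/\eta$.

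By (10), the probability is at most $\mu(\tau)/(\alpha f^*)$ in both cases. Summing with Theorem 1(a), a miss has probability at most $\beta=1/\alpha$.

*Number of rounds.* Put

$$\Gamma_i=\big(1-\mathbf 1[\text{round }i\text{ is a miss}]\big)\ln(1+\beta)-\beta(1-2\beta).$$

Its conditional mean is at least $(1-\beta)(\beta-\beta^2/2)-\beta+2\beta^2\ge\beta^2/2$.

By (6), each reweighted set $U$ has $\ell p(U)\le1-2\beta$. So Lemma 3 bounds the sum of $\Gamma_i$ over any initial run of non-returning rounds by $\ell\ln m$. The returning round adds at most one. If $\nu$ is the number of rounds, it follows that $\frac{\beta^2}2\,\mathbb E\min(\nu,T)\le1+\ell\ln m$ for every $T$. Let $T\to\infty$. ∎

In the next two lemmas, the parameters are those of Section IV-D, and we assume

$$\mathcal T_A^*Q_0\preceq hQ_0,\qquad F\subseteq A,\qquad|F|\le\ell,\qquad\kappa(A\setminus F)\le h. \tag{11}$$

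**Lemma 6.** *In every round of Algorithm 2, $\kappa\big(S\setminus(J\cap F)\big)\le h^9$.*

*Proof.* Put $S'=S\setminus(J\cap F)$, $H_0=0$ and $H_{i+1}=Q_0+\mathcal T_{S'}^*H_i$. The sequence $H_i$ is increasing. We show by induction that $H_i\preceq\lambda Q_0$ for $i\le q$. Suppose this holds for some $i<q$.

If $0\prec Y\preceq\lambda Q_0$, then $(MQ_0)^{-1}\preceq Y^{-1}/q$, so $\phi(Y)\succeq Y/(1+1/q)$. Put $\zeta=(q-1)/(q+1)$. We claim that

$$G_{q-i+j}\succeq\zeta^jH_j\qquad(0\le j\le i).$$

This is clear for $j=0$. If it holds for some $j<i$, then $Z_{q-i+j+1}\succeq\zeta^jH_{j+1}$, and $\zeta^jH_{j+1}\preceq\lambda Q_0$. Monotonicity of $\phi$ and (8) give the claim for $j+1$. Since $\zeta^q\ge1/9$, we conclude that $H_i\preceq9G_q$.

No edge of $S'\cap F$ lies in $J$. By (7) and (11),

$$\mathcal T^*_{S'\cap F}H_i\preceq9h^5\,\mathcal T_A^*Q_0\preceq9h^6Q_0.$$

Hence $H_{i+1}\preceq(1+9h^6)Q_0+\mathcal T^*_{A\setminus F}H_{i+1}$. Rule (C2) gives $H_{i+1}\preceq(1+9h^6)hQ_0\preceq\lambda Q_0$, which completes the induction.

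Now put $Y=\sum_{i=0}^{q-1}H_i$. Then $Y\preceq q\lambda Q_0$ and

$$\mathcal T_{S'}^*Y=Y+H_q-qQ_0\preceq Y-\lambda Q_0.$$

By (C1), $S'$ is stable and $\kappa(S')\le q\le h^9$. ∎

**Lemma 7.** *Algorithm 2 runs in time polynomial in $h$, $\ell$ and the input size. With probability at least $\frac14$, it returns $S\subseteq A$ such that $|A\setminus S|=O(\ell\ln h)$ and some $F'\subseteq F\cap S$ satisfies*

$$|F'|\le\ell/h,\qquad\kappa(S\setminus F')\le h^9.$$

*Proof.* The bounds on the time and on $|A\setminus S|$ follow from the parameters. By Lemma 6, it suffices to show that the returned round has $|J\cap F|\le\ell/h$. We first ignore the limit on the number of rounds.

*Probability of missing $F$.* Condition on the earlier rounds. This fixes $p$, and therefore $W$ and all $a_u$, before the sample is drawn. Call the round a *miss* if it is not quiet and the truncation avoids $F$.

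In a round that is not quiet, $\langle G_q,W\rangle\ge h^5p(J)>h^3$. Since $Z_i\succeq G_i$, induction on $|u|$ shows that, given the sample, the word begins with $u$ with probability at most

$$\frac{\langle G_{q-|u|},X_u\rangle}{\langle G_q,W\rangle}\le\frac{Ma_u}{h^3}.$$

Multiplying the left side by the stopping probability shows that the word equals $u$ with probability at most $a_u/h^3$.

If $p(u)<\theta$, the truncation is $u$ only when the word equals $u$. If $p(u)\ge\theta$, the sample must avoid $u$, which has probability at most $e^{-r\theta}\le1/M$. In both cases the truncation is $u$ with probability at most $a_u/h^3$. By (7) and (11), a miss has probability at most

$$\rho_W(A\setminus F)/h^3\le hd/h^3\le1/16.$$

*The quiet rounds.* Put $c=\ln2-\frac12<\frac15$. In a round that is not quiet, (6) gives $\ell p(U)\le\frac12$ for the reweighted set $U$. So in every round, the summand of Lemma 3 with $\beta=1$ is at least

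$$c-\mathbf 1[\text{miss}]\ln2+\mathbf 1[\text{quiet}]\big(|J\cap F|\ln2-\ell h^{-2}-c\big).$$

The first two terms have conditional mean at least $c-\frac{\ln2}{16}>\frac17$. Let $\nu$ be the index of the $R$th quiet round. Sum up to $\min(\nu,T)$, take expectations, and let $T\to\infty$. This gives

$$\tfrac17\,\mathbb E\nu+\ln2\cdot\mathbb E\sum_{\text{quiet}}|J\cap F|\le\ell\ln m+R\big(\ell h^{-2}+\tfrac15\big)\le R\big(2\ell h^{-2}+\tfrac15\big).$$

In particular $\mathbb E\nu\le7R\ell$, so the algorithm gives up with probability at most $\frac14$.

If $|J\cap F|>\ell/h$, then $|J\cap F|\ge\max(1,\ell/h)$. By Markov's inequality, a uniformly chosen quiet round has this property with probability at most $(2/h+\frac15)/\ln2<\frac12$. The two failure probabilities sum to less than $\frac34$. ∎

*Proof of Theorem 3.* The algorithm makes the runs described below. It discards any run that protects more than $L$ edges or leaves an unstable set. It extends each remaining run by greedy steps until $L$ edges are protected, and returns a result of least cost. If no run remains, it returns any set of $L$ edges.

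Fix $F$ and put $\rho^*=\rho(\mathcal E\setminus F)$. Then $\rho_0\le\rho^*\le\kappa\rho_0\le K\rho_0$.

*Part (i).* We run Algorithm 1 for all integers $\ell\ge1$ and $\alpha\ge4$ with $\alpha\ell\le L$, and all $\eta=2^{-i}\rho_0$ and $M=2^j\rho_0$ with $0\le i,j\le2\alpha$. Each run is stopped after $4\alpha^2(1+\ell m)$ rounds.

Consider the run with $\ell=|F|$ and the following parameters. Let $\alpha\ge4$ be the least integer with $e^\alpha\ge2e^3K\alpha$. Choose $\eta$ with $\rho^*\le\eta K<2\rho^*$. Then $f^*=\rho^*+\eta K$ satisfies $f^*\le2\eta K$ and $f^*<3\rho^*$. Choose $M$ with $\alpha f^*\le M<2\alpha f^*$. Condition (10) holds. The exponents are in range, because $1\le2^i\le K$ and $1\le2^j<6\alpha K\le e^\alpha$.

The values $4$ and $5$ fail the inequality defining $\alpha$. So $\alpha\ge6$, and minimality gives $e^\alpha<2e^4K\alpha$. Since $\ln\alpha\le\alpha/3$, it follows that $\alpha\le\frac32(5+\ln K)$. Using (i),

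$$6\alpha e^\alpha\le27e^4K(5+\ln K)^2\le e^8K(5+\ln K)^2\le\varepsilon e^{L/\ell}.$$

In particular $\alpha\ell\le L$, so this run is among those made.

By Lemma 5, with probability at least $\frac12$ it returns a stable set $S$ with $\rho(S)\le M<6\alpha\rho^*$. At least $L-\alpha\ell$ greedy steps remain. By Lemma 1, the final cost is at most

$$\rho^*+6\alpha e^{\alpha-L/\ell}\rho^*\le(1+\varepsilon)\rho^*.$$

*Part (ii).* If $\kappa>n$, then $K\le\kappa^2$, and (ii) implies (i) for large $C$. So assume $\kappa\le n$. We make the following run for every $\ell\le m$ and every integer $h_0$ between $\max(16,d)$ and $\max(16,2n)$. Consider the run with $\ell=|F|$ and $h_0=\max(16,d,\lceil2\kappa\rceil)$.

*Step 1: the first condition of (11).* We use proportional random deletion, as in [19], [20]. Start from $A=\mathcal E$. While $\mathcal T_A^*Q_0\not\preceq h_0Q_0$, find by symmetric Gaussian elimination a vector $z$ with

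$$z^\top(\mathcal T_A^*Q_0)z>h_0\,z^\top Q_0z.$$

Remove one edge $k\in A$, chosen with probability proportional to $z^\top(\mathcal T_k^*Q_0)z$.

We have $\mathcal T^*_{A\setminus F}Q_0\preceq Q(\mathcal E\setminus F)\preceq\frac12h_0Q_0$. So each removed edge lies in $F$ with conditional probability at least $\frac12$, and the expected number of removals is at most $2\ell$. With probability at least $\frac12$ there are at most $4\ell$ removals. Call the result $A_0$, and put $F_0=F\cap A_0$ and $\ell_0=\ell$. Then (11) holds.

*Step 2: stabilization.* While $\ell_i\ge1$, apply Algorithm 2 to $(A_i,\ell_i,h_i)$ and call its output $A_{i+1}$. Put

$$h_{i+1}=h_i^9,\qquad\ell_{i+1}=\lfloor\ell_i/h_i\rfloor.$$

When a call succeeds, Lemma 7 supplies a set $F_{i+1}$ for which (11) holds with the new parameters. There are $s\le1+\log_{16}m$ calls. A call with $i\ge1$ is made only if $h_{i-1}\le\ell_{i-1}\le m$. So it has $h_i\le m^9$, and the total time is polynomial.

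Steps 1 and 2 succeed with probability at least $\frac12\cdot4^{-s}\ge1/(8\sqrt m)$. In that case $F_s=\emptyset$, so $A_s$ is stable and $\rho(A_s)\le h_s\rho_0$. Moreover,

$$\sum_{i<s}\ell_i\ln h_{i+1}\le9\ell\ln h_0\sum_{i\ge0}(9/16)^i=O(\ell\ln h_0). \tag{12}$$

Thus only $O(\ell\ln h_0)$ edges have been protected.

*Step 3: greedy steps.* Every $A'\subseteq A_s$ satisfies $\rho(A'\setminus F_i)\le\rho(A_i\setminus F_i)\le h_i\rho_0$. Suppose the current cost is at most $2h_{i+1}\rho_0$. By Lemma 1 applied with $F_i$, another $\lceil\ell_i\ln(2h_{i+1})\rceil$ greedy steps bring it to at most $2h_i\rho_0$.

Apply this for $i=s-1,\dots,0$. By (12), after $O(\ell\ln h_0)$ steps the cost is at most $2h_0\rho_0\le2h_0\rho^*$. Another $\lceil\ell\ln(2h_0/\varepsilon)\rceil$ steps bring it to at most $(1+\varepsilon)\rho^*$. In total, $O(\ell\ln(2d\kappa/\varepsilon))$ edges are protected. This is at most $L$ if $C$ is large enough.

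*Success probability.* The success events above do not depend on $\varepsilon$. Repeat every run polynomially many times, so that for a fixed $F$ each of the two parts fails with probability at most $2^{-2m-1}$. A union bound over both parts and all sets $F$ completes the proof. ∎
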